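# The Computational Limit of Length Optimization in Conformal Prediction

Claude

*Autonomous unpublished manuscript*

## Abstract

Covariate-adaptive thresholds can shorten conformal prediction sets, but finding the shortest valid threshold in a class is a nonconvex problem. We ask how close an efficient procedure can come to the optimum. Scale the scores to be at most one, and suppose that some nonnegative linear threshold has average length $L$ and valid coverage under a finite-dimensional class of covariate shifts. We give a polynomial-time procedure with exact finite-sample coverage under the same shifts and average length at most $L\ln(e/L)+o(1)$.

This function is optimal in two senses, at every $L$ where it beats the trivial rule. First, improving on it by any positive constant is NP-hard, even for marginal coverage and even if the output may be any mixture of bounded-size ReLU networks. Second, when a convex class is accessed through convex loss minimization, one oracle call attains the bound, while an improvement requires exponentially many calls. The second statement is unconditional, allows arbitrary outputs, and holds under realizability. We also find the sharp approximation factor when extra miscoverage is allowed, and the sharp bound for thresholds that may be negative.

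## 1 Introduction

Let $(X,Y)$ be drawn from an unknown distribution $\mathcal D$ on $\mathcal X\times\mathcal Y$. Conformal prediction (CP) turns a score $S(x,y)$ and i.i.d. calibration data into a set $C(X)$ that contains $Y$ with probability $1-\alpha$. A useful set should keep this coverage on subpopulations, and it should be short.

Kiyani, Pappas and Hassani [17] combined these demands in one optimization problem. Over thresholds $h$ in a class $\mathcal H$, they minimize the average length of $\{y:S(x,y)\le h(x)\}$, subject to exact coverage under a class $\mathcal F$ of covariate shifts. Their algorithm, CPL, runs gradient descent–ascent on a smoothed Lagrangian. In their language and image experiments, $\mathcal H$ is a linear head on frozen features.

They prove population duality under a realizability assumption, and approximate finite-sample coverage at stationary points. The inner maximization is nonconcave, however, and no bound is proved on the length of the sets that CPL returns. Finite-sample length guarantees are left open. This leads to our question: *if a class contains a valid threshold of average length $L$, what length can an efficient, valid procedure guarantee?*

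The answer we find is

$$\Lambda(L)=L\ln(e/L).$$

A small example shows where this function comes from.

**Example.** Let the score $S$ be uniform on $[0,1]$, and let the threshold $t$ give a set of length $t$. Suppose that one of many candidate thresholds takes the value

$$H=\begin{cases}\max(S,L)&\text{with probability }\min(1,L/S),\\ 0&\text{otherwise.}\end{cases}$$

Its average length is $L$, and its coverage is $\int_0^1\min(1,L/s)\,ds=\Lambda(L)$. At 90% coverage it has length about $0.59$, whereas a threshold independent of $S$ needs length $0.9$.

Yet $\mathbb E[H\mid S]=L$, so $H$ is uncorrelated with every function of the score. Our lower bounds show that such a threshold can be hidden from an algorithm. Our upper bound shows that no example is worse. By Markov's inequality, a nonnegative threshold with mean $L$ reaches $s$ with probability at most $\min(1,L/s)$. The random threshold $L/U$, with $U$ uniform, attains this bound at all $s$ simultaneously. After truncation at one, its mean is $\Lambda(L)$.

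**Contributions.** We replace the nonconcave problem by a convex one and round its solution by a random rescaling. The resulting procedure is exactly valid for $\mathcal F$ at every sample size. Its length is at most $\Lambda(L^*)$ plus a vanishing term, where $L^*$ is the best length in the class (Theorem 1). It needs neither realizability nor smoothness.

We then show that $\Lambda$ cannot be improved. For linear heads, an improvement is NP-hard for all outputs of bounded complexity (Theorem 2). In particular, the optimization problem of [17] has no constant-factor approximation unless P = NP. For convex classes given by an optimization oracle, the same barrier holds for arbitrary outputs (Theorem 4).

Two further sharp bounds follow. If miscoverage $\beta>\alpha$ is tolerated, the approximation factor becomes $\frac\beta\alpha\ln\frac{\beta}{\beta-\alpha}$ (Corollary 1). If the benchmark may use negative thresholds, the optimal worst-case guarantee is attained by ignoring the covariates (Corollary 2).

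**Further Related Work.**

**Length guarantees.** Bai et al. [3] show that constrained empirical risk minimization gives approximate marginal coverage and nearly optimal length within a class; see also [18]. These guarantees concern a global minimizer. The practical algorithms in [3, 17, 22] optimize smoothed surrogates locally. Polynomial-time size guarantees are known for unions of intervals [9], high-dimensional confidence sets [10], and subgraphs [13], and [10] also proves hardness results. In those problems the computational difficulty comes from the label space. In our hard instances the label is one-dimensional, and the difficulty comes from the covariates.

**Conditional validity.** We use the formulation of Gibbs, Cherian and Candès [12]. Our calibration step borrows their idea of imposing the coverage equations symmetrically on the calibration points and the test point. As in their work, coverage is averaged over the calibration sample. Sample-conditional guarantees are studied in [7].

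**Chance constraints.** Our relaxation is the standard one for chance-constrained covering. Scaling its solution deterministically gives a factor $\lfloor\alpha n\rfloor+1$ with $n$ scenarios [1], or $\beta/(\beta-\alpha)$ when risk $\beta$ is allowed [24]. We use a random scale, as in the randomized Markov inequality of [20]. The function $\Lambda$ also occurs in prophet inequalities [14] and robust pricing [4].

**Hardness of learning.** Our reduction follows work on learning with halfspaces [8, 11, 16]. The closest is that of Ghoshal and Saket [11], who match coordinate marginals and use noise to mask the remaining signal. To control length, we need a nonnegative linear form with a prescribed real-valued law, and noise of negligible mean. We analyze such a construction with a leverage-score argument of Cohen et al. [5].

## 2 Problem Formulation

### 2.1 Preliminaries on scores, shifts and thresholds

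Write $\tau=1-\alpha$, $\alpha_0=\min(\alpha,1-\alpha)$ and $t_+=\max(t,0)$. Extend $\Lambda$ by $0$ on $(-\infty,0]$ and by $1$ on $[1,\infty)$. It is nondecreasing, and concave on $[0,\infty)$.

**Scores.** Let $\operatorname{len}$ be a $\sigma$-finite measure on $\mathcal Y$. We measure the score $S\ge0$ in units of length:

$$\operatorname{len}\{y:S(x,y)\le t\}\le t\qquad\text{for all }x\text{ and }t\ge0. \tag{1}$$

The residual score $2|y-\hat\mu(x)|$ satisfies (1) with equality. In classification, the rank of the label satisfies (1).

We assume a known bound on $S(X,Y)$ and scale it to one. With a bound $\Gamma$, the quantity $\Lambda(L)$ becomes $L\ln(e\Gamma/L)$.

**Shifts.** Let $\mathcal F$ be the span of $d$ bounded functions on $\mathcal X$. A possibly randomized rule $C$ is *valid* if

$$\mathbb E\big[f(X)\big(\mathbf 1[Y\in C(X)]-\tau\big)\big]=0\qquad\text{for all }f\in\mathcal F. \tag{2}$$

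Constants give marginal coverage, and group indicators give group-conditional coverage.

Let $\kappa\ge1$ satisfy $\sup_x|f(x)|\le\kappa\,\mathbb E|f(X)|$ for all $f\in\mathcal F$. Since $\mathcal F$ is finite-dimensional, a finite $\kappa$ exists after a null set of covariates is discarded. For marginal coverage $\kappa=1$. The algorithm does not need to know $\kappa$.

**Thresholds.** Let $\mathcal H$ be a convex class of functions on $\mathcal X$. Let $\mathcal H_+$ consist of its members with $h(X)\ge0$ almost surely. Our main case is the class of *linear heads* $h=\langle w,\Psi(\cdot)\rangle$, $w\in\mathbb R^p$. Here $\Psi$ is any feature map whose first coordinate is $1$. Neither $w$ nor $\Psi$ has to be bounded.

### 2.2 Problem Statement

A *mixture* $\mathbf h$ is a random threshold that takes finitely many values and is independent of the data.

> **Benchmark Problem.** Minimize $\mathbb E\,\mathbf h(X)$ over mixtures of members of $\mathcal H_+$, subject to the validity of $\{y:S(x,y)\le\mathbf h(x)\}$.

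Call the infimum $L^*$. When (1) holds with equality, this is the Relaxed Primary Problem of [17] over $\mathcal H_+$, with mixtures allowed. Allowing mixtures can only strengthen the benchmark. Our lower bounds use a single threshold as the benchmark.

Returning $\{y:S(x,y)\le1\}$ with probability $\tau$, and the empty set otherwise, is always valid and has length at most $\tau$. The range of interest is therefore $\Lambda(L^*)\le\tau$.

## 3 A Convex Minimax Formulation

Let $U$ be uniform on $(0,1)$, and define

$$\rho(t,s)=\Pr(Us\le t),\qquad \rho_h=\rho\big(h(X),S(X,Y)\big).$$

For $t\ge0$ and $s>0$ we have $\rho(t,s)=\min(1,t/s)$, which is concave in $t$.

> **Convex Problem.** Minimize $\mathbb E\,h(X)$ over $h\in\mathcal H_+$, subject to
> $$\mathbb E\big[\tau f(X)-f(X)_+\,\rho_h\big]\le0\qquad\text{for all }f\in\mathcal F. \tag{3}$$

Call the infimum $L^\circ$. Equivalently,

$$-L^\circ=\sup_{h\in\mathcal H_+}\ \inf_{f\in\mathcal F}\ \mathbb E\big[f(X)_+\,\rho_h-\tau f(X)-h(X)\big].$$

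This objective is concave in $h$ and convex in $f$. The positive part appears because excess coverage can be removed at no cost in length.

**Proposition 1.**

(i) For every function $h$, the random set $\{y:S(x,y)\le\min(1,h(x)/U)\}$ contains a label of score $s\le1$ with probability $\rho(h(x),s)$. Its expected length is at most $\Lambda(h(x))$.

(ii) $L^\circ\le L^*$.

Thus the relaxed coverage $\rho_h$ is the true coverage of a randomized set, and relaxing costs only length.

## 4 Finite Sample Setting: The Main Algorithm

We observe $2n$ i.i.d. calibration pairs and a test covariate $X_{2n+1}$. Write $S_i=S(X_i,Y_i)$. For an index set $I$, call $c\in[0,1]^I$ *balanced* if

$$\sum_{i\in I}f(X_i)(c_i-\tau)=0\qquad\text{for all }f\in\mathcal F.$$

This is a system of $d$ linear equations, and $c\equiv\tau$ always solves it.

> **Algorithm 1.**
>
> 1. *Fit.* Minimize $t+\frac1n\sum_{i\le n}h(X_i)$ over $h\in\mathcal H$, $t\ge0$ and balanced $c\in[0,1]^n$, subject to $S_ic_i\le h(X_i)+t$ for all $i\le n$. Put $\hat h=h+t$.
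> 2. *Round.* Let $I=\{n+1,\dots,2n+1\}$. Draw independent uniforms $(U_i)_{i\in I}$ and $V$. For $n<i\le2n$, put $b_i=\mathbf 1[U_iS_i\le\hat h(X_i)]$.
> 3. *Calibrate.* For each $b\in\{0,1\}$, set $b_{2n+1}=b$. Find the least $\eta\ge0$ for which some balanced $c\in[0,1]^I$ satisfies $c_i\le b_i+\eta$ on $I$. Take the such $c$ of least Euclidean norm, and put $\gamma_b=c_{2n+1}$.
> 4. *Predict.* Return $\hat C=\{y:S(X_{2n+1},y)\le T\}$, where
> $$T=\begin{cases}1&\text{if }V\le\gamma_0,\\ \min\big(1,\hat h(X_{2n+1})/U_{2n+1}\big)&\text{if }\gamma_0<V\le\gamma_1,\\ -\infty&\text{otherwise.}\end{cases}$$

For linear heads, the algorithm solves three linear programs and two convex quadratic programs, so it runs in polynomial time. It has no tuning parameter. With the residual score, its output is an interval.

### 4.1 Finite Sample Guarantees

Throughout, $c_0$ denotes a universal constant whose value may change.

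**Theorem 1 (Validity and length).** Let $\mathcal H$ be the class of linear heads. For every $n$ and every distribution with $S(X,Y)\le1$,

$$\mathbb E\big[f(X_{2n+1})\big(\mathbf 1[Y_{2n+1}\in\hat C]-\tau\big)\big]=0\qquad\text{for all }f\in\mathcal F,$$

and

$$\mathbb E\operatorname{len}(\hat C)\le\Lambda(L^\circ+\varepsilon_n)+\varepsilon_n\le\Lambda(L^*+\varepsilon_n)+\varepsilon_n,\qquad \varepsilon_n=\frac{c_0\kappa}{\alpha_0}\sqrt{\frac{p+d}{n}}.$$

The bound in terms of $L^\circ$ is meaningful even when no member of $\mathcal H$ satisfies the equalities (2).

For a general class, Step 1 minimizes one real-valued convex function of $h$, obtained by first minimizing over $(t,c)$. We assume that this minimum is attained.

**Proposition 2 (General convex classes).** Let $\mathcal H$ be a convex class of nonnegative functions whose Rademacher complexity on $n$ points is at most $\mathfrak R_n\in[n^{-1/2},1]$. Run Algorithm 1 with the score $\max(S,\sqrt{\mathfrak R_n})$. Then the conclusions of Theorem 1 hold with

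$$\varepsilon_n=\frac{c_0\kappa}{\alpha_0}\Big(\sqrt{d/n}+\sqrt{\mathfrak R_n}\Big).$$

## 5 Matching Lower Bounds

In all our hard instances, $\mathcal Y=\mathbb R$, $S(x,y)=2|y|$, and $\mathcal F$ consists of the constants.

### 5.1 Part I: Linear Heads

An *explicit instance* lists the atoms and rational probabilities of a pair $(X,J)\in\mathbb Q_{\ge0}^{p-1}\times\{1,\dots,k\}$. Given $(X,J)$, the label is uniform on $\{y:(J-1)/k<2|y|\le J/k\}$. The feature map is $\Psi(x)=(1,x)$. The number $k$ will be a constant, so the score has a bounded conditional density, as assumed in [17].

A deterministic rule $C$ has *complexity $r$* if, for every $y$, the set $\{x:y\in C(x)\}$ is a Boolean combination of at most $r$ halfspaces. A randomized rule has complexity $r$ if each of its realizations does. There is no limit on the number of realizations.

A linear head with any monotone output activation has complexity one. So does the output of Algorithm 1 on these instances. ReLU networks and decision trees with a bounded number of units have bounded complexity, whatever the input dimension. They may be used to change the score as well as the threshold.

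**Theorem 2 (The bound is optimal).** Fix $\alpha,L\in(0,1)$ with $\Lambda(L)\le1-\alpha$, an integer $r$, and $\varepsilon>0$. It is NP-hard to distinguish the following two kinds of explicit instance.

- **Yes.** A linear head with nonnegative weights has coverage exactly $1-\alpha$ and average length at most $L$.
- **No.** For every $\beta\in[0,1]$, every randomized rule of complexity $r$ with miscoverage at most $\beta$ has average length at least
$$1-\frac\beta\alpha\big(1-\Lambda(L)\big)-\varepsilon. \tag{4}$$

At $\beta=\alpha$, the bound (4) equals $\Lambda(L)-\varepsilon$.

The proof counts only length inside $[-\frac12,\frac12]$, which can be estimated by simulation. Consider a valid polynomial-time learning procedure whose outputs have bounded complexity and can be evaluated efficiently. Averaged over its sample, it is a randomized rule of that complexity. Hence, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, it cannot guarantee length $\Lambda(L)-2\varepsilon$ on all instances with $L^*\le L$.

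Theorem 2 follows from a general statement: any threshold whose conditional mean carries no information can be hidden.

**Theorem 3 (Hiding a threshold).** Let $(H,J)$ be finitely supported in $([0,1]\cap\mathbb Q)\times\{1,\dots,k\}$, with rational probabilities. Suppose that $\mathbb E[H\mid J]$ is constant. Fix $r$ and $\varepsilon>0$. Given a finite list describing a distribution of $(X,J)$, with $X\ge0$ and the same marginal of $J$, it is NP-hard to distinguish the following cases.

- **Yes.** There are a vector $w\ge0$ and a joint law of $(X,H,J)$ extending both given laws such that
$$\Pr(\langle w,X\rangle\ne H)\le\varepsilon\quad\text{and}\quad\mathbb E|\langle w,X\rangle-H|\le\varepsilon.$$
- **No.** For every Boolean combination $E$ of at most $r$ halfspaces and every $j$ in the support of $J$,
$$|\Pr(X\in E\mid J=j)-\Pr(X\in E)|\le\varepsilon.$$

### 5.2 Part II: Arbitrary Outputs under Realizability

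Let $\mathcal X$ be finite, and let $\mathcal H\subseteq[0,1]^{\mathcal X}$ be compact and convex. A *convex oracle* receives a convex function $F:\mathbb R^{\mathcal X}\to\mathbb R$ and returns some minimizer of $F$ over $\mathcal H$. Weighted least squares and quantile regression are examples of queries.

An *oracle procedure* sees $n$ calibration pairs and the test covariate. It learns about $\mathcal H$ through at most $Q$ adaptive queries, and it may return any measurable set. Its computation is otherwise unlimited.

**Theorem 4 (Oracle lower bound).** Let $L>0$ satisfy $\Lambda(L)<1-\alpha$, and fix $n$, $Q$ and $B,\varepsilon>0$. There are a finite set $\mathcal X$ and a family of instances, each consisting of a distribution, a class and an oracle, with the following properties.

(i) Each class has Rademacher complexity at most $(B+1)/\sqrt n$.

(ii) Each class contains a valid threshold that is shortest among all valid measurable thresholds, and $|L^*-L|\le\varepsilon$.

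(iii) Every oracle procedure with coverage at least $1-\alpha$ on the whole family has, on some instance, expected length at least
$$\Lambda(L)-\varepsilon-\frac{2Q}{\alpha}e^{-2B^2}.$$

By Proposition 2, one query and polynomially many samples in $B$ suffice to approach $\Lambda(L)$. Any fixed improvement requires $e^{\Omega(B^2)}$ queries. Property (ii) is the form of realizability used in [17], so that assumption does not remove the barrier.

### 5.3 Part III: Extra Miscoverage and Negative Thresholds

**Corollary 1.** Let $\alpha<\beta<1$ and $K_{\alpha,\beta}=\frac\beta\alpha\ln\frac\beta{\beta-\alpha}$.

(i) Let $h$ be feasible for the Convex Problem, and let $U'$ be uniform on $[1-\alpha/\beta,1]$. The threshold $h/U'$ has average length at most $K_{\alpha,\beta}\,\mathbb E h(X)$. Its miscoverage is at most $\beta$ under every nonnegative shift in $\mathcal F$. No bound on the score is needed.

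(ii) Suppose that $\Lambda(1-\alpha/\beta)\le1-\alpha$. For every $K<K_{\alpha,\beta}$ and every $r$, there is an $L$ for which it is NP-hard to distinguish $L^*\le L$ from the case that all rules of complexity $r$ and miscoverage at most $\beta$ have length above $KL$.

For example, when $\alpha\le0.15$, the optimal factor at miscoverage $2\alpha$ is $2\ln2\approx1.39$.

Finally, consider marginal coverage, and let the benchmark use heads of either sign at cost $\mathbb E\,\mathbf h(X)_+$. A negative threshold gives the empty set. Call the optimal value $L^*_\pm$. Let $\Lambda_\pm(L)$ be the root $z\in[0,1)$ of $\alpha z^2=2L(1-z)$.

**Corollary 2.**

(i) Some valid random threshold that ignores $X$ has average length at most $\Lambda_\pm(L^*_\pm)$.

(ii) Let $0<\Lambda_\pm(L)\le1-\alpha$. For all $r$ and $\varepsilon>0$, it is NP-hard to distinguish $L^*_\pm\le L$ from the case that all valid rules of complexity $r$ have length at least $\Lambda_\pm(L)-\varepsilon$.

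As $L\to0$, we have $\Lambda_\pm(L)\sim\sqrt{2L/\alpha}$. Nonnegativity of the benchmark is therefore essential for a logarithmic guarantee.

## 6 Conclusion and Discussion

A convex program followed by random rescaling gives exact conditional validity and length $L^*\ln(e/L^*)+o(1)$. This matches lower bounds that already hold for marginal coverage. In the worst case, then, a finite-dimensional class of shifts adds a sampling cost but does not change the approximation curve.

The results have three limitations. First, Theorem 2 restricts the complexity of the output, and Theorem 4 restricts access to the class. We do not know whether a polynomial-time procedure with explicit features and unrestricted output can beat $\Lambda$. There are known obstacles to deriving such lower bounds from NP-hardness [2]. Second, our sets are randomized, so repeated calls can give different answers; see [19] for the drawbacks of such sets. Third, these are worst-case results. Local optimization may do better on benign data, and we do not claim that $\varepsilon_n$ is optimal.

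## Appendix A: Technical Lemmas

Lemma 1 is used for the upper bounds in Appendix B. Lemmas 2 and 3 are used for the lower bounds in Appendix C.

**Lemma 1 (Balancing).** Let $\bar P$ denote the average over covariates $x_1,\dots,x_N$. Let $u\in[0,1]^N$ and $D\ge0$. Suppose that every $f\in\mathcal F$ with $\mathbb E|f(X)|=1$ satisfies

$$\bar P[\tau f-f_+u]\le D\qquad\text{and}\qquad\bar P|f|\ge1-D.$$

Then some balanced $c$ satisfies $c_i\le u_i+2D/\alpha_0$ for all $i$.

*Proof.* Put $\eta=2D/\alpha_0$. If $\eta\ge1$, take $c\equiv\tau$. Otherwise $D<1/4$, and we put $u'=(1-\eta)u+\eta\in[0,1]^N$. Since $\tau f-f_+\le-\alpha_0|f|$ pointwise,

$$\bar P[\tau f-f_+u']\le D-\eta\alpha_0(1-D)\le0$$

whenever $\mathbb E|f(X)|=1$. By homogeneity, $\bar P[\tau f]\le\bar P[f_+u']$ for all $f\in\mathcal F$.

The linear functionals $f\mapsto\bar P[fc]$ with $0\le c\le u'$ form a compact convex set with support function $f\mapsto\bar P[f_+u']$. By separation, this set contains $f\mapsto\bar P[\tau f]$. The corresponding $c$ is balanced. ∎

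For finitely many vectors $w_i\in\mathbb R^r$ and an index set $R$, define

$$\lambda_i(R)=\min\Big\{\|u\|_2^2:\ u\in\mathbb R^R,\ \sum_{i'\in R}u_{i'}w_{i'}=w_i\Big\},$$

with $\lambda_i(R)=\infty$ if no such $u$ exists. The next lemma adapts the uniform-sampling argument of [5].

**Lemma 2.** If $R$ contains each index independently with probability $\nu$, then

$$\mathbb E\sum_i\min\big(1,\lambda_i(R)\big)\le2r/\nu.$$

*Proof.* Let $A$ be the matrix with columns $(w_i)_{i\in R}$, and let $A^+$ be its pseudoinverse. Then

$$\sum_{i\in R}\lambda_i(R)=\|A^+A\|_F^2=\operatorname{rank}A\le r.$$

The set $R\cup\{i\}$ is independent of the event $\{i\in R\}$. Therefore $\nu\,\mathbb E\sum_i\lambda_i(R\cup\{i\})\le r$.

For $i\notin R$, write $\lambda=\lambda_i(R)$. Optimizing over the coefficient $t$ of $w_i$ gives

$$\lambda_i(R\cup\{i\})=\min_t\big(t^2+(1-t)^2\lambda\big)=\frac{\lambda}{1+\lambda},$$

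with value $1$ if $\lambda=\infty$. Hence $\min(1,\lambda_i(R))\le2\lambda_i(R\cup\{i\})$. This inequality is trivial for $i\in R$. Summing over $i$ proves the lemma. ∎

**Lemma 3.** Let $\xi$ have independent coordinates with density $\varphi(u)=30u^2(1-u)^2$ on $[0,1]$. For every fixed vector $v$,

$$d_{\rm TV}(\xi,\xi+v)\le\sqrt{10}\,\|v\|_2.$$

*Proof.* The function $\sqrt\varphi$ is absolutely continuous on $\mathbb R$. Its derivative has squared $L_2$ norm $\int_0^1 30(1-2u)^2\,du=10$. Thus $\|\sqrt{\varphi(\cdot-t)}-\sqrt\varphi\|_2^2\le10t^2$. This squared Hellinger distance is subadditive over products, and its square root bounds total variation. ∎

## Appendix B: Proofs of Sections 3 and 4

**Proof of Proposition 1.** The inclusion probability in (i) is the definition of $\rho$. By (1), the length is at most $\min(1,h(x)_+/U)$. For $0<t\le1$,

$$\mathbb E\min(1,t/U)=t+\int_t^1\frac tu\,du=\Lambda(t).$$

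The cases $h(x)\le0$ and $h(x)>1$ are immediate.

For (ii), let $\mathbf h$ be a valid mixture. Its mean $\bar h$ lies in $\mathcal H_+$ by convexity. Markov's inequality gives

$$c^*(x,s):=\Pr(s\le\mathbf h(x))\le\rho(\bar h(x),s)$$

for almost every $x$ and all $s\ge0$. By validity, $\mathbb E[\tau f]=\mathbb E[fc^*]\le\mathbb E[f_+\rho_{\bar h}]$. So $\bar h$ satisfies (3), and it has the same cost as $\mathbf h$. ∎

**Proof of Theorem 1.**

*Step 1: validity.* Let $(\eta^b,c^b)$ be the solution of the calibration problem with test bit $b$. We first show that $\gamma_0\le\gamma_1$.

If $\gamma_1>\eta^1$, then $(\gamma_1,c^1)$ is feasible for $b=0$, so $\gamma_0\le\eta^0\le\gamma_1$. If $\gamma_1\le\eta^1$, then $(\eta^1,c^1)$ is feasible for $b=0$. That problem has the smaller feasible set, so the two solutions coincide.

Now give the test point its true bit, $b_{2n+1}=\mathbf 1[U_{2n+1}S_{2n+1}\le\hat h(X_{2n+1})]$, and let $c$ be the corresponding solution. Since $S_{2n+1}\le1$ and $\gamma_0\le\gamma_1$, the test label is covered exactly when $V\le c_{2n+1}$.

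Given the first $n$ observations, the pairs $(X_i,b_i)_{i\in I}$ are i.i.d. The solution $c$ is unique, so it is permutation equivariant. Therefore

$$\mathbb E\big[f(X_{2n+1})(c_{2n+1}-\tau)\big]=\frac1{n+1}\,\mathbb E\sum_{i\in I}f(X_i)(c_i-\tau)=0.$$

*Step 2: uniform deviations.* Let $P$ denote the population mean and $P_n$ the average over the first $n$ observations. Let $D_1$ be the supremum of $|(P_n-P)g|$ over the functions

$$g=\tau f-f_+\rho_h,\qquad g=|f|,\qquad g=\Lambda(h),$$

where $\mathbb E|f(X)|\le1$ and $h$ is a member of $\mathcal H$ plus a nonnegative constant. We have

$$f_+=\int_0^\kappa\mathbf 1[f>t]\,dt,\qquad\rho(h,s)=\int_0^1\mathbf 1[us\le h]\,du,\qquad\Lambda(h)=\int_0^1\rho(h,s)\,ds.$$

So each $g$ is a signed mixture, of total weight at most $3\kappa$, of indicators of intersections of at most two halfspaces. One halfspace is in the $d$ shift features, and the other is in $(\Psi(x),s)$. These sets form a class of VC dimension $O(p+d)$.

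A class of VC dimension $v$ has expected uniform deviation at most $c_0\sqrt{v/n}$ [23, Theorem 8.3.23]. Hence

$$\mathbb ED_1\le c_0\kappa\sqrt{(p+d)/n}.$$

*Step 3: the fitted threshold.* Let $\bar h$ be feasible for the Convex Problem. Apply Lemma 1 to the first block, with $u_i=\rho(\bar h(X_i),S_i)$ and $D=D_1$. Since $S_i\le1$, the resulting balanced vector satisfies

$$S_ic_i\le\bar h(X_i)+2D_1/\alpha_0.$$

It is therefore feasible for the fitting problem with $h=\bar h$ and $t=2D_1/\alpha_0$. This gives $P_n\hat h\le P_n\bar h+2D_1/\alpha_0$.

The fitting constraints force $\hat h(X_i)\ge0$ for $i\le n$. Jensen's inequality then gives $P\Lambda(\hat h)\le\Lambda(P_n\hat h)+D_1$. Take expectations, apply Jensen's inequality again, and optimize over $\bar h$. We obtain

$$\mathbb E\,\Lambda\big(\hat h(X_{2n+1})\big)\le\Lambda\big(L^\circ+2\,\mathbb ED_1/\alpha_0\big)+\mathbb ED_1. \tag{5}$$

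The fitted vector $c$ is balanced and satisfies $c_i\le\rho(\hat h(X_i),S_i)$. Hence $P_n[\tau f-f_+\rho_{\hat h}]\le0$, and so

$$P[\tau f-f_+\rho_{\hat h}]\le D_1\qquad\text{whenever }\mathbb E|f(X)|\le1. \tag{6}$$

*Step 4: the cost of calibration.* Condition on the first block. In the second block, $b_i$ has conditional mean $\rho(\hat h(X_i),S_i)$. Let $D_2$ be the uniform deviation on that block of the functions $\tau f-f_+b$ and $|f|$, over $\mathbb E|f(X)|\le1$. As in Step 2, $\mathbb ED_2\le c_0\kappa\sqrt{d/n}$.

Adding the test point with bit $0$ changes each average by at most $2\kappa/(n+1)$. By (6) and Lemma 1,

$$\gamma_0\le\eta^0\le\frac2{\alpha_0}\Big(D_1+D_2+\frac{2\kappa}{n+1}\Big).$$

By Proposition 1(i), $\mathbb E\operatorname{len}(\hat C)\le\mathbb E\gamma_0+\mathbb E\Lambda(\hat h(X_{2n+1}))$. Together with (5), this proves the theorem. ∎

**Proof of Proposition 2.** Put $\theta=\sqrt{\mathfrak R_n}$ and $S'=\max(S,\theta)$. The score $S'$ satisfies (1), and the proof of validity is unchanged.

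For $t\ge0$ we have $\rho(t,s)\le\rho(t+\theta,\max(s,\theta))$. So if $\bar h$ satisfies (3) for $S$, then $\bar h+\theta$ satisfies it for $S'$. Step 3 therefore applies with an additional cost $\theta$.

It remains to bound $D_1$. Since $h\ge0$, offsets larger than one give the same functions as offset one. Offsets in $[0,1]$ add at most $n^{-1/2}$ to the Rademacher complexity.

The map $t\mapsto\rho(t,S')$ is $1/\theta$-Lipschitz. Also, $\Lambda$ is uniformly within $\theta$ of the $1/\theta$-Lipschitz function $\int_\theta^1\rho(\cdot,s)\,ds$. Apply symmetrization and contraction, treating the product of $f_+/\kappa$ and $\rho$ through the identity $4uv=(u+v)^2-(u-v)^2$. This gives

$$\mathbb ED_1\le c_0\kappa\big(\sqrt{d/n}+\mathfrak R_n/\theta+\theta\big).$$

The rest of the proof is unchanged. ∎

## Appendix C: Proofs of Section 5

A *2-to-1 game* is an explicitly given distribution over constraints $(a,b,\pi)$. Here $a\in\mathcal A$, $b\in\mathcal B$, and $\pi:\Sigma\to\Sigma'$ has at most two preimages of each point. A labeling $\sigma$ satisfies the constraint if $\pi(\sigma(a))=\sigma(b)$. The *value* of the game is the largest probability of satisfaction over all labelings. We use the following published result.

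**2-to-1 Games Theorem [6, 15].** For every $\delta>0$ there are finite alphabets $\Sigma,\Sigma'$ for which it is NP-hard to distinguish games of value at least $1-\delta$ from games of value at most $\delta$.

**Proof of Theorem 3.** Let $\mu=\mathbb E[H\mid J]$, and choose an integer $m\ge2$ such that $mH$ is always an integer. The constants $\nu,M,K,\delta,G$ are chosen at the end.

*Construction.* Given a game, index the coordinates of $X$ by $(t,a,i)\in\{1,\dots,m\}\times\mathcal A\times\Sigma$. Sample as follows.

1. Draw $J$. Independently, draw $b$ from its marginal. Given $b$, draw $m$ independent constraints $(a_t,b,\pi_t)$.
2. For each $\ell\in\Sigma'$, independently given $J$, draw $H_\ell$ from the law of $H$ given $J$. Let $(Z_{t\ell})_{t\le m}$ be the indicator of a uniformly random subset of size $mH_\ell$.
3. For each $t$, let $R_t\subseteq\Sigma$ contain each label independently with probability $\nu$. Draw independent variables $\xi_{ti}$ with the density $\varphi$ of Lemma 3.
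4. Set
$$X_{t,a_t,i}=Z_{t,\pi_t(i)}+M\,\mathbf 1[i\in R_t]\,\xi_{ti},$$
and set all other coordinates to zero.

Given any value of $J$, the columns $(Z_{t\ell})_{t\le m}$ are independent across $\ell$, and each entry is Bernoulli$(\mu)$. We first analyze this distribution and then discretize it.

*Yes case.* Let $\sigma$ have value at least $1-\delta$. Put $w_{t,a,i}=\mathbf 1[i=\sigma(a)]/m$, and couple $H=H_{\sigma(b)}$. Then

$$\langle w,X\rangle=\frac1m\sum_tX_{t,a_t,\sigma(a_t)},\qquad H=\frac1m\sum_tZ_{t,\sigma(b)}.$$

The $t$-th terms agree unless the $t$-th constraint is violated or $\sigma(a_t)\in R_t$. Hence

$$\Pr(\langle w,X\rangle\ne H)\le m(\delta+\nu),\qquad\mathbb E|\langle w,X\rangle-H|\le\delta+\nu M. \tag{7}$$

*No case: masking most coordinates.* Suppose that the value is at most $\delta$. Fix a linear map $W$ into $\mathbb R^r$, with columns $w_{t,a,i}$.

For each $t$, compute $\lambda_{ti}=\lambda_i(R_t)$ from the vectors $(w_{t,a_t,i})_{i\in\Sigma}$, and put $T_t=\{i:\lambda_{ti}>1\}$. This list depends only on $t$, $a_t$ and $R_t$. Lemma 2 gives

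$$\mathbb E|T_t|\le2r/\nu,\qquad\mathbb E\sum_{i\notin T_t}\lambda_{ti}\le2r/\nu. \tag{8}$$

Define $X'$ in the same way as $X$, but with $Z_{t,\pi_t(i)}$ replaced by $\mu$ whenever $i\notin T_t$. For such $i$, let $u^{ti}\in\mathbb R^{R_t}$ attain $\lambda_{ti}$. Put

$$v_t=\sum_{i\notin T_t}\big(Z_{t,\pi_t(i)}-\mu\big)\,u^{ti}.$$

By construction,

$$WX-WX'=\sum_t\sum_{i\in R_t}(v_t)_i\,w_{t,a_t,i}.$$

Given everything except $\xi$, the vector $WX$ is therefore obtained from $WX'$ by translating $\xi$ by $v/M$, where $v=(v_t)_{t\le m}$.

For fixed $t$, the bits $Z_{t\ell}$ are independent given $J=j$, with mean $\mu$ and variance at most $1/4$. Each bit multiplies at most two of the vectors $u^{ti}$. Thus, by (8),

$$\mathbb E\big[\|v_t\|_2^2\mid J=j\big]\le\tfrac12\,\mathbb E\sum_{i\notin T_t}\lambda_{ti}\le r/\nu.$$

By Lemma 3 and Jensen's inequality, the laws of $WX$ and $WX'$ given $J=j$ are within total variation distance

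$$\frac1M\sqrt{10mr/\nu}. \tag{9}$$

*No case: the remaining coordinates.* Condition on the constraints and on the sets $R_t$. These are independent of $J$. If the sets $\pi_t(T_t)$ are pairwise disjoint, then $X'$ involves at most one bit from each column of $Z$. These bits are independent Bernoulli$(\mu)$ variables for every value of $J$. In that case, the conditional law of $X'$ does not depend on $J$.

To bound the probability of an intersection, fix $t\ne t'$ and label the game at random as follows.

- For each $a$, draw a noise set and choose a uniform element of the resulting list for $(t,a)$.
- For each $b$, draw a constraint $(a',b,\pi')$ given $b$, together with a noise set. Choose a uniform element of the resulting list for $(t',a')$, and apply $\pi'$.

Use an arbitrary label when a list is empty. The expected value of this labeling is at least

$$K^{-2}\Pr\big(\pi_t(T_t)\cap\pi_{t'}(T_{t'})\ne\varnothing,\ |T_t|\le K,\ |T_{t'}|\le K\big),$$

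and it is at most $\delta$. By (8), the probability that some list has more than $K$ elements is at most $2mr/(\nu K)$. Combining these bounds with (9), for all $j,j'$ we have

$$d_{\rm TV}\big(WX\mid J=j,\ \ WX\mid J=j'\big)\le\frac2M\sqrt{10mr/\nu}+\frac{2mr}{\nu K}+m^2K^2\delta. \tag{10}$$

Membership in a Boolean combination of $r$ halfspaces is a function of $WX$ for some $W$, so (10) applies to it.

*Discretization.* Round each $\xi_{ti}$ down to a multiple of $1/G$. This preserves (7).

Fix a halfspace, and round the $m|\Sigma|$ variables one at a time. Given all other variables, membership can change only if $\xi_{ti}$ lies in a certain interval of length $1/G$. Since $\varphi\le2$, this has probability at most $2/G$. Rounding therefore changes membership in a combination of $r$ halfspaces with probability at most $2rm|\Sigma|/G$, given any value of $J$.

*Parameters.* Take $\nu=N^{-3}$ and $M=N^2$ for a large integer $N$. Then $m\nu$, $\nu M$ and the first term of (10) are as small as desired. Next choose $K$ large, and then $\delta$ small. This fixes the alphabets. Finally choose $G$ large.

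All these constants are independent of the size of the game. The resulting distribution has polynomially many rational atoms with rational probabilities, and it can be listed in polynomial time. ∎

**Proof of Theorem 2.** For a rational $q\in(0,1)$ and an integer $k$, let

$$\Pr(J=1)=1-q+q/k,\qquad\Pr(J=j)=q/k\quad(2\le j\le k). \tag{11}$$

We first record what the No case of Theorem 3, with accuracy $\varepsilon'$, implies for this marginal. The label has density $q$ on $\{1/k<2|y|\le1\}$. For a deterministic rule $C$ of complexity $r$,

$$\begin{aligned}\Pr(Y\in C(X))&\le\Pr(J=1)+q\int_{1/k<2|y|\le1}\Pr\big(y\in C(X)\mid J=\lceil2k|y|\rceil\big)\,dy\\&\le1-q+q/k+q\,\mathbb E\operatorname{len}\big(C(X)\cap[-\tfrac12,\tfrac12]\big)+q\varepsilon'.\end{aligned}$$

This inequality is linear, so it extends to randomized rules. Miscoverage at most $\beta$ therefore forces average length at least

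$$1-\beta/q-1/k-\varepsilon'. \tag{12}$$

Put $q_0=\alpha/(1-\Lambda(L))\le1$. Choose a rational $q<q_0$ with $1/q-1/q_0\le\varepsilon/2$. Then $1-q+q\Lambda(L)>1-\alpha$.

Let $\mu$ be the largest multiple of $1/k$ strictly below $L$. Given $J=j$, let $H=\max(j/k,\mu)$ with probability $\min(1,k\mu/j)$, and let $H=0$ otherwise. Then $\mathbb E[H\mid J]=\mu$, and

$$\Pr(H\ge J/k)=1-q+\frac qk\sum_{j=1}^k\min(1,k\mu/j)\ge1-q+q\big(\Lambda(\mu)-1/k\big).$$

Fix $k\ge4/\varepsilon$ large enough that $\mu>0$ and the right side exceeds $1-\alpha$. Apply Theorem 3 with a sufficiently small $\varepsilon'\le\varepsilon/4$.

In the Yes case, the head $\langle w,X\rangle$ has mean at most $\mu+\varepsilon'\le L$. Since $S\le J/k$, its coverage is at least $\Pr(H\ge J/k)-\varepsilon'\ge1-\alpha$. The coverage of $t\langle w,X\rangle$ is continuous in $t\in[0,1]$ and vanishes at $t=0$. Some rescaling therefore has coverage exactly $1-\alpha$.

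In the No case, (12) gives (4). ∎

**Proof of Theorem 4.** Put $q=\alpha/(1-\Lambda(L))\in(\alpha,1)$ and $\vartheta=\ln(1/L)$.

*Step 1: a threshold with constant conditional mean.* Let $S=0$ with probability $1-q$, and let $S$ be uniform on $(0,1]$ otherwise. Put $Y=\pm S/2$ with a random sign. Define $H$ as follows.

- Given $S=s>0$, let $H=\max(s,L)$ with probability $\min(1,L/s)$, and $H=0$ otherwise.
- Given $S=0$, let $H$ have density $L/(\vartheta h^2)$ on $(L,1]$, and put the remaining mass $1-(1-L)/\vartheta$ at zero.

Then $\mathbb E[H\mid S]=L$ and $\Pr(S>H)=\alpha$. Miscoverage occurs only when $H=0$, and

$$m_0:=\Pr(H=0)=\alpha+(1-q)\big(1-(1-L)/\vartheta\big).$$

*Step 2: this threshold is optimal.* Let $f^*=1+(1-q)/(q\vartheta)$. We claim that, for each value $h$ of $H$, the choice $t=h$ maximizes

$$f^*\Pr(S\le t\mid H=h)-t_+. \tag{13}$$

A negative $t$ is no better than $t=0$. There are three cases.

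If $h=L$, the score is conditionally uniform on $(0,L]$. The claim follows from $f^*>L$.

If $h>L$, the score is either $0$ or $h$. It equals $h$ with conditional probability $h/(h+f^*-1)\ge h/f^*$, so $t=h$ is optimal.

If $h=0$, consider the function $t\mapsto\Pr(0<S\le t,\ H=0)$. It is convex on $[0,1]$, with values $0$ and $\alpha$ at the endpoints, and it is constant afterwards. So it is at most $\alpha t$, and it suffices to check that $f^*\alpha\le m_0$. Using $\alpha/q=1-L-L\vartheta$, this reduces to the standard inequality $\ln(1/L)\ge2(1-L)/(1+L)$.

*Step 3: the instances.* Let $\mathcal X=\{1,\dots,N\}$, and draw the values $h^*(x)$ independently from the law of $H$. Given $X=x$, let $Y$ follow its conditional law given $H=h^*(x)$.

Spread mass $m_0$ uniformly over $\{h^*=0\}$ and mass $1-m_0$ uniformly over its complement. Then $h^*$ has coverage exactly $1-\alpha$. Integrating (13) shows that it is shortest among all valid thresholds, including randomized ones.

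As $N\to\infty$, this marginal of $X$ approaches the uniform law in total variation, and $\mathbb Eh^*(X)\to L$, both in probability. Our family consists of those $h^*$ for which both sets are nonempty and $|\mathbb Eh^*(X)-L|\le\varepsilon$. It has probability $1-o(1)$.

Define

$$\mathcal H_0=\Big\{h\in[0,1]^{\mathcal X}:\ \sum_x(h(x)-L)^2\le B^2\Big\},\qquad\mathcal H=\operatorname{conv}\big(\mathcal H_0\cup\{h^*\}\big).$$

This proves (ii). After centering at $L$, the Cauchy–Schwarz inequality bounds the Rademacher complexity of $\mathcal H_0$ by $B/\sqrt n$. The function $h^*$ adds at most $1/\sqrt n$, and taking the convex hull adds nothing. This proves (i).

*Step 4: the oracle rarely reveals $h^*$.* For each query $F$, fix a minimizer $h_F$ over $\mathcal H_0$, independently of $h^*$. The oracle returns $h_F$ whenever $h_F$ also minimizes $F$ over $\mathcal H$. Otherwise it returns any minimizer.

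By first-order optimality, $F$ has a subgradient $-v$ at $h_F$ with $\langle v,h_F\rangle=\max_{h\in\mathcal H_0}\langle v,h\rangle$. If $\langle v,h^*\rangle\le\langle v,h_F\rangle$, then $h_F$ is also optimal over $\mathcal H$.

The set $\mathcal H_0$ is the intersection of a cube and a ball whose interiors meet. By the formula for the support function of an intersection [21, Corollary 16.4.1], there is a decomposition $v=v'+v''$ with

$$\max_{h\in\mathcal H_0}\langle v,h\rangle=\max_{h\in[0,1]^{\mathcal X}}\langle v',h\rangle+\langle v'',L\mathbf 1\rangle+B\|v''\|_2.$$

Since $h^*$ lies in the cube, the oracle returns $h_F$ unless

$$\langle v'',h^*-L\mathbf 1\rangle>B\|v''\|_2. \tag{14}$$

At a cost of $o(1)$ in total variation, we may take the $n+1$ sampled covariates to be distinct and independent of $h^*$. Condition on all $n+1$ pairs and on the procedure's randomness. The values $h^*(x)$ remain independent and lie in $[0,1]$. They all have mean $L$, because $\mathbb E[H\mid S]=L$.

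Consider the run in which every query $F$ is answered by $h_F$. Its queries are fixed by the conditioning. Hoeffding's inequality bounds the probability of (14) by $e^{-2B^2}$ for each of them. So this run agrees with the true run except with probability $Qe^{-2B^2}$.

*Step 5: conclusion.* In the run answered by $h_F$, the output $C$ is independent of the test label once we average over $h^*$. That label has law $(1-q)\delta_0+q\operatorname{Unif}[-\frac12,\frac12]$. Therefore the variable

$$\Delta=\mathbf 1[Y_{n+1}\in C]-q\operatorname{len}\big(C\cap[-\tfrac12,\tfrac12]\big)\in[-1,1]$$

has mean at most $1-q$ in that run. In the true run, some member of the family must then satisfy

$$\mathbb E\Delta\le1-q+2Qe^{-2B^2}+o(1).$$

Coverage at least $1-\alpha$ gives

$$\mathbb E\operatorname{len}(C)\ge1-\frac\alpha q-\frac{2Q}qe^{-2B^2}-o(1).$$

Here $1-\alpha/q=\Lambda(L)$ and $q>\alpha$. The $o(1)$ term does not depend on the procedure, so taking $N$ large proves (iii). ∎

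**Proof of Corollary 1.** We have $\mathbb E[1/U']=K_{\alpha,\beta}$. For $t,s\ge0$,

$$\Pr(U's>t)\le\frac\beta\alpha\big(1-\rho(t,s)\big).$$

For $f\ge0$, constraint (3) says that $\mathbb E[f(1-\rho_h)]\le\alpha\,\mathbb Ef$. This proves (i).

For (ii), take $L=1-\alpha/\beta$ in Theorem 2. The bound (4) becomes

$$\frac{L\ln(1/L)}{1-L}-\varepsilon=K_{\alpha,\beta}L-\varepsilon,$$

which exceeds $KL$ for small $\varepsilon$. ∎

**Proof of Corollary 2.** For (i), let $F$ be the distribution function of $S$, and let $\bar F$ be its least concave majorant on $[0,1]$. Let $z$ be the least point with $\bar F(z)\ge1-\alpha$. Since $F$ is upper semicontinuous, a mixture of two constant thresholds with mean $z$ has coverage $\bar F(z)$.

If $z=0$, mix this rule with the empty set to obtain exact coverage at length zero. Otherwise $\bar F(z)=1-\alpha$ and $z<1$. A supporting line at $z$ gives

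$$F(t)\le1-\alpha+q(t-z)\qquad\text{for }t\in[0,1].$$

Taking $t=1$ shows that its slope satisfies $q\ge\alpha/(1-z)$. Every valid threshold $\mathbf h$ satisfies

$$\Pr(\mathbf h(X)>t)\ge1-\alpha-F(t)\ge q(z-t).$$

Integrating over $[0,z]$ gives $L^*_\pm\ge\alpha z^2/(2(1-z))$. Hence $z\le\Lambda_\pm(L^*_\pm)$.

For (ii), put $z=\Lambda_\pm(L)$ and $q_0=\alpha/(1-z)\le1$. Choose a rational $q<q_0$ with $1/q-1/q_0\le\varepsilon/2$, and let $J$ follow (11). Put $g(j)=(j/k)\,\mathbf 1[j/k\le z]$. As $k\to\infty$,

$$\mathbb Eg(J)\to qz^2/2<L,\qquad\Pr(J/k\le z)\to1-q+qz>1-\alpha.$$

Fix $k\ge4/\varepsilon$ for which both strict inequalities hold.

For a small rational $\zeta>0$, let $A=g(J)$ with probability $1-\zeta$, and let $A=-g(J)(1-\zeta)/\zeta$ otherwise. Then $H=(1+\zeta A)/2$ lies in $[0,1]$ and has conditional mean $1/2$. Apply Theorem 3 with accuracy $\varepsilon'\le\varepsilon/4$.

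In the Yes case, the head $h=(2\langle w,X\rangle-1)/\zeta$ satisfies

$$\mathbb Eh_+\le\mathbb Eg(J)+2\varepsilon'/\zeta,\qquad\Pr(S\le h)\ge\Pr(J/k\le z)-\zeta-\varepsilon'.$$

Choose $\zeta$ small, and then $\varepsilon'$ small. The length is then at most $L$ and the coverage is at least $1-\alpha$. Rescaling $h$ makes the coverage exact.

In the No case, (12) with $\beta=\alpha$ gives length at least $z-\varepsilon$. ∎
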